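\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,booktabs,hyperref}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}

\title{Forty-One Boxes and Eighty-One Edges:\\ Two PatternBoost Results Proved by Hand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Charton, Ellenberg, Wagner and Williamson proved that for $d\geq5$ the cube $\{0,1,2\}^d$ can be covered exactly twice by $\frac{41}{32}2^d$ proper sub-boxes. Their proof rests on a list of boxes found by computer. We give a short proof that needs no list: cut the five-dimensional cube into four products and count $41=6\cdot3+3\cdot4+2\cdot4+3$. We also prove by hand their result that the $6$-cube has a spanning subgraph with diameter $6$ and $81$ edges, which refutes a conjecture of Graham. Finally, we show that the constant $\frac{41}{32}$ can be replaced by $1+o(1)$.
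\end{abstract}

\section{Introduction}

This paper gives simple proofs of two results that Charton, Ellenberg, Wagner and Williamson~\cite{pb} obtained with their search method PatternBoost: the theorem on double covers of boxes \cite[Theorem~4.2]{pb}, and the counterexample to Graham's conjecture \cite[Section~3.3]{pb}.

In both cases the original proof is a certificate. For the first, one takes a list of $41$ boxes and confirms that each of $243$ points lies in exactly two of them. For the second, one takes a list of $81$ edges and confirms that no two of $64$ vertices are too far apart. A computer does this at once, but the lists do not tell a reader why they work.

In Section~\ref{sec:boxes} the first verification is replaced by a count of permutations of three symbols. In Section~\ref{sec:cube} the second is replaced by one closed walk. A table of nine short paths remains there, but no distances need to be computed. Each section is self-contained. Section~\ref{sec:other} applies the same ideas in higher dimensions, and is not needed for either proof.

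\subsection*{Related works}

\emph{Partitions of a discrete box} into proper sub-boxes have at least $2^d$ parts, by a theorem of Alon, Bohman, Holzman and Kleitman~\cite{abhk}. Leader, Mili\'cevi\'c and Tan~\cite{lmt} asked whether this bound extends to uniform covers. Buci\'c, Lidick\'y, Long and Wagner~\cite{bllw} found double covers of sizes $11$ and $21$ in dimensions $3$ and $4$ by computer.

\emph{The closest earlier work} is by White~\cite{white}. Writing $f(d)$ for the least size of a double cover of $\{0,1,2\}^d$, he proved $f(r+3)\leq6\cdot2^r+3f(r)$. With the $11$-box cover this gives $f(6)\leq81$, and hence the bound of~\cite{pb} for $d\geq6$. For $d=5$, the case that implies all the others, it gives only $42$. Up to renaming symbols, the six boxes and the four boxes of our Lemma~\ref{lem:small} appear in White's proof, as does the device of multiplying a double cover by a partition. Both patterns can also be seen in the list of~\cite{pb}, in coordinates $1,2,5$ and in coordinates $3,4$ respectively. What we add is the decomposition that reaches $41$ from these ingredients alone.

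\emph{Subgraphs of the hypercube that preserve its diameter} were studied by Graham and Harary~\cite{gh} and by Erd\H{o}s, Hamburger, Pippert and Weakley~\cite{ehpw}. In the classical construction every vertex lies on a shortest path between two fixed antipodal vertices. We adapt the standard argument for that construction, replacing the two vertices by a square and an edge. We found this choice by studying the graph of~\cite{pb}, on which ours is modelled.

\section{Double covers of the ternary cube}\label{sec:boxes}

Let $T=\{0,1,2\}$. By a \emph{box} we always mean a proper sub-box of some $T^d$, that is, a product of $d$ subsets of $T$, each of size $1$ or $2$. A \emph{double cover} of $X\subseteq T^d$ is a collection of boxes contained in $X$ such that each point of $X$ lies in exactly two of them. The covers we construct have no repeated boxes. They are motivated by the following special case of the question in~\cite{lmt}.

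\begin{question}[Leader--Mili\'cevi\'c--Tan]\label{q:lmt}
Does every double cover of $T^d$ have at least $2^d$ boxes?
\end{question}

\subsection*{Step 1: Multiply by a partition}

Suppose $X$ has a double cover by $m$ boxes $U_i$, and $Y$ has a partition into $n$ boxes $V_j$. A point $(x,y)\in X\times Y$ has $x\in U_i$ for two values of $i$, and $y\in V_j$ for one value of $j$. So the $mn$ boxes $U_i\times V_j$ form a double cover of $X\times Y$. We call this the \emph{product rule}. It holds with the factors in either order.

\subsection*{Step 2: Cover three small sets}

Put
\[
\Delta=\{000,111,222\},\qquad N=T^3\setminus\Delta,\qquad P=T^2\setminus\{00\}.
\]
We can partition $T$ into the two boxes $\{0\}$ and $\{1,2\}$. Squaring this partition and discarding $\{00\}$ partitions $P$ into three boxes. The set $\Delta$ is partitioned into its three points.

\begin{lemma}\label{lem:small}
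The sets $N$, $P$ and $T$ have double covers by $6$, $4$ and $3$ boxes respectively.
\end{lemma}

\begin{proof}
For each of the six orderings $(p,q,r)$ of $T$, take the box
\[
\{x\in T^3: x_1\neq p,\ x_2\neq q,\ x_3\neq r\}.
\]
A word $x$ is covered once for each ordering that differs from it in every position. If $x$ is constant, there is no such ordering. If $x$ has three different entries, there are two, since three objects have two derangements. If $x$ contains $u$ twice and $v$ once, there are again two: the symbol $u$ must go in the position where $x$ has $v$, and the other two symbols may go in either order. So the six boxes form a double cover of $N$.

The plane $x_3=0$ meets $N$ in a copy of $P$, and it meets only the four boxes with $r\neq0$. This gives the cover of $P$. For $T$, take its three $2$-element subsets.
\end{proof}

\subsection*{Step 3: Cut the cube into four products}

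\begin{theorem}[Charton--Ellenberg--Wagner--Williamson]\label{thm:boxes}
For every $d\geq5$, the cube $T^d$ has a double cover by $\frac{41}{32}2^d$ boxes.
\end{theorem}

\begin{proof}
Split $T^5$ into $T^3\times P$ and $T^3\times\{00\}$. In the first part write $T^3=N\sqcup\Delta$, and in the second write $T^3=(T\times P)\sqcup(T\times\{00\})$. This gives
\[
T^5=\bigl(\underline{N}\times P\bigr)\ \sqcup\ \bigl(\Delta\times\underline{P}\bigr)\ \sqcup\ \bigl(T\times\underline{P}\times\{00\}\bigr)\ \sqcup\ \bigl(\underline{T}\times\{0000\}\bigr).
\]
In each piece, cover the underlined factor twice by Lemma~\ref{lem:small}, and partition the other factors as in Step~2. The product rule gives a double cover of $T^5$ by
\[
6\cdot3+3\cdot4+2\cdot4+3=41
\]
boxes. Each further factor $T$ doubles this number, again by the product rule, so $T^d$ has a double cover by $41\cdot2^{d-5}$ boxes.
\end{proof}

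\subsection*{Discussion}

The last two pieces give an $11$-box double cover of $T^3$, matching the computer result of~\cite{bllw}. They also show where we gain over White's recursion. His $42$-box cover spends $30$ boxes on $T^3\times P$, as ours does, but $12$ on the remaining copy of $T^3$.

\section{Sparse subgraphs of the $6$-cube with diameter $6$}\label{sec:cube}

Let $Q_d$ be the $d$-dimensional hypercube graph. Graham conjectured that the classical construction answers the following question in the affirmative (see~\cite{gh} and \cite[Section~3.3]{pb}).

\begin{question}
Is $2^d+\binom{d}{\lfloor d/2\rfloor}-2$ the least number of edges in a spanning subgraph of $Q_d$ with diameter $d$?
\end{question}

For $d=6$ the conjectured number is $82$.

\subsection*{Step 1: Bound all distances at once}

\begin{lemma}\label{lem:walk}
Suppose a graph contains a $4$-cycle $K$ and an edge $L$, and each of its vertices lies on a path of length at most $d-1$ from $K$ to $L$. Then its diameter is at most $d$.
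\end{lemma}

\begin{proof}
Given vertices $x$ and $y$, take such a path through each. Join their first vertices within $K$ and their last vertices within $L$. This gives a closed walk through $x$ and $y$ of length at most $2(d-1)+2+1=2d+1$. One of its two arcs between $x$ and $y$ has length at most $d$.
\end{proof}

\subsection*{Step 2: Choose the paths}

View $Q_6$ as the product of $Q_4$ with a $4$-cycle $ABCD$. Its vertices are written $S_X$, where $S\subseteq F=\{1,2,3,4\}$ and $X\in\{A,B,C,D\}$. An edge either changes $S$ by one element or moves $X$ one step around the cycle. Let $K$ be the square $\emptyset_A\emptyset_B\emptyset_C\emptyset_D$, and let $L$ be the edge $F_BF_C$. Both are preserved by the \emph{mirror} symmetry
\[
A\leftrightarrow D,\qquad B\leftrightarrow C,\qquad 1\leftrightarrow2,\qquad 3\leftrightarrow4.
\]
Let $G$ be the union of $K$, $L$, the nine paths below, and their mirror images. Each row is a path, and a vertex outside $K\cup L$ is printed in bold at its first appearance.
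\[
\begin{array}{llllll}
\toprule
\emptyset_A & \mathbf{1}_A & \mathbf{12}_A & \mathbf{123}_A & \mathbf{F}_A & F_B\\
\emptyset_A & \mathbf{2}_A & \mathbf{23}_A & \mathbf{234}_A & F_A & F_B\\
\emptyset_A & \mathbf{3}_A & \mathbf{34}_A & \mathbf{134}_A & F_A & F_B\\
\emptyset_A & \mathbf{4}_A & \mathbf{14}_A & \mathbf{124}_A & F_A & F_B\\
\midrule
\emptyset_A & 1_A & \mathbf{13}_A & \mathbf{13}_B & \mathbf{134}_B & F_B\\
\emptyset_A & 2_A & \mathbf{24}_A & \mathbf{24}_B & \mathbf{124}_B & F_B\\
\midrule
\emptyset_B & \mathbf{4}_B & \mathbf{34}_B & \mathbf{234}_B & F_B & \\
\emptyset_C & \mathbf{1}_C & \mathbf{1}_B & \mathbf{12}_B & \mathbf{123}_B & F_B\\
\emptyset_C & \mathbf{4}_C & \mathbf{14}_C & \mathbf{14}_B & 124_B & F_B\\
\bottomrule
\end{array}
\]

\subsection*{Step 3: Count}

\begin{theorem}[Charton--Ellenberg--Wagner--Williamson]\label{thm:cube}
The cube $Q_6$ has a spanning subgraph with diameter $6$ and $81$ edges.
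\end{theorem}

\begin{proof}
The table contains every vertex $S_A$. It contains every vertex $S_B$ except $2_B$, $3_B$ and $23_B$, which are the mirror images of $1_C$, $4_C$ and $14_C$. By symmetry, the $18$ paths cover all vertices of $Q_6$. They run from $K$ to $L$ and have length at most $5$, so Lemma~\ref{lem:walk} shows that $G$ has diameter at most $6$. Antipodal vertices show that equality holds.

The $29$ bold vertices and their mirror images cover the $58$ vertices outside $K\cup L$, so they are distinct. Start with the $5$ edges of $K\cup L$, and add the rows in order, followed by their mirror images. In each row the bold vertices are consecutive, and any edge with no bold end occurs in an earlier row. Each path therefore adds one more edge than it adds vertices, and $G$ has $5+58+18=81$ edges.
\end{proof}

\section{Other dimensions}\label{sec:other}

\subsection{Double covers for large $d$}

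The authors of~\cite{pb} ask for a smaller constant than $\frac{41}{32}$ in high dimensions. White~\cite{white} obtains $\frac87+o(1)$, and mentions an example giving $\frac{10}{9}+o(1)$. His method is to cover part of $T^k$ twice, partition the rest, and iterate. We apply it to a family of examples that works for every $k$.

\begin{proposition}\label{prop:asym}
As $d\to\infty$, we have $f(d)\leq(1+o(1))2^d$.
\end{proposition}

\begin{proof}
Fix $k\geq1$, and let $X\subseteq T^k$ be the set of words in which no $2$ occurs anywhere before a $0$. Pad each word by setting $x_0=0$ and $x_{k+1}=2$. For $0\leq i\leq k+1$, define the box
\[
W_i=\{x\in T^k:\ x_j\neq2\text{ for }j<i,\quad x_i\neq1,\quad x_j\neq0\text{ for }j>i\}.
\]
In a word of $W_i$, every $0$ has position at most $i$ and every $2$ has position at least $i$. Hence $W_i\subseteq X$. A word of $X$ lies in $W_i$ exactly when $i$ is the position of the last $0$ or of the first $2$ in the padded word. So these $k+2$ boxes form a double cover of $X$.

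For $1\leq j\leq k$, the words outside $X$ whose last $0$ is in position $j$ form the set
\[
\bigl(T^{j-1}\setminus\{0,1\}^{j-1}\bigr)\times\{0\}\times\{1,2\}^{k-j}.
\]
Splitting each factor $T$ as $\{0,1\}\sqcup\{2\}$ partitions this set into $2^{j-1}-1$ boxes. Summing over $j$, we partition $T^k\setminus X$ into $2^k-k-1$ boxes. The product rule, applied to $X\times T^d$ and to $(T^k\setminus X)\times T^d$, gives
\[
f(d+k)\leq(k+2)2^d+(2^k-k-1)f(d).
\]
Since $f(d+1)\leq2f(d)$, the ratio $f(d)/2^d$ is non-increasing and has a limit $\lambda$. Dividing by $2^d$ and letting $d\to\infty$, we get $2^k\lambda\leq k+2+(2^k-k-1)\lambda$. Thus $\lambda\leq\frac{k+2}{k+1}$ for every $k$, and so $\lambda\leq1$.
\end{proof}

\subsection{The $7$-cube}

For $d=7$, Graham's conjecture predicts $161$ edges. Here we can use a rotational symmetry.

\begin{proposition}
The cube $Q_7$ has a spanning subgraph with diameter $7$ and $157$ edges.
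\end{proposition}

\begin{proof}
Use the notation of Section~\ref{sec:cube}, now with $F=\mathbb Z_5$. Take $K$, $L$ and the five rotations of each of the following paths.
\[
\begin{array}{lllllll}
\emptyset_A & 0_A & 01_A & 012_A & 0123_A & F_A & F_B\\
\emptyset_A & 0_A & 02_A & 024_A & 024_B & 0124_B & F_B\\
\emptyset_C & 0_C & 02_C & 02_B & 012_B & 0123_B & F_B\\
\emptyset_B & 0_B & 01_B & 01_C & 012_C & 0123_C & F_C
\end{array}
\]
Take the first two rows a second time, with $A,B$ replaced by $D,C$. Every subset of $F$ is a rotation of one of $\emptyset$, $0$, $01$, $02$, $012$, $024$, $0123$, $F$, and each of these occurs with all four subscripts. So the graph is spanning, and it has diameter $7$ by Lemma~\ref{lem:walk}.

The rotations of the first row have $26$ edges in all. Each later row has five edges that have not already appeared, so its rotations add $25$. The total is $5+2\cdot26+4\cdot25=157$.
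\end{proof}

\section{Concluding remarks}

In both problems, the object found by the search in~\cite{pb} contains a small structure that explains it: the orderings of three symbols in one case, and a square facing an edge in the other. We have not shown that $41$ or $81$ is optimal. Question~\ref{q:lmt} also remains open, although Proposition~\ref{prop:asym} shows that the bound $2^d$, if true, is asymptotically sharp.

\begin{thebibliography}{9}

\bibitem{abhk}
N.~Alon, T.~Bohman, R.~Holzman and D.~J. Kleitman.
On partitions of discrete boxes.
\emph{Discrete Math.} 257 (2002), 255--258.

\bibitem{bllw}
M.~Buci\'c, B.~Lidick\'y, J.~Long and A.~Z. Wagner.
Partition problems in high dimensional boxes.
\emph{J. Combin. Theory Ser. A} 166 (2019), 315--336.

\bibitem{pb}
F.~Charton, J.~S. Ellenberg, A.~Z. Wagner and G.~Williamson.
PatternBoost: Constructions in mathematics with a little help from AI.
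arXiv:2411.00566, 2024.

\bibitem{ehpw}
P.~Erd\H{o}s, P.~Hamburger, R.~E. Pippert and W.~D. Weakley.
Hypercube subgraphs with minimal detours.
\emph{J. Graph Theory} 23 (1996), 119--128.

\bibitem{gh}
N.~Graham and F.~Harary.
Changing and unchanging the diameter of a hypercube.
\emph{Discrete Appl. Math.} 37/38 (1992), 265--274.

\bibitem{lmt}
I.~Leader, L.~Mili\'cevi\'c and T.~S. Tan.
Decomposing the complete $r$-graph.
\emph{J. Combin. Theory Ser. A} 154 (2018), 21--31.

\bibitem{white}
P.~White.
New bounds for double covers of the discrete box $\{0,1,2\}^d$.
arXiv:2607.09014, 2026.

\end{thebibliography}

\end{document}
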